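\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ROB}{\mathrm{ROB}}
\newcommand{\LWE}{\mathrm{LWE}}

\title{Robustness Verification of Binarized Neural Networks\\ Requires Enumeration under Every Perturbation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A \emph{Binarized Neural Network} (BNN) \cite{bnn} uses the sign function as its activation and $\pm1$ for most or all of its weights. Such networks are cheap to run, but verifying them is NP-hard \cite{cheng}. Goyal and Dutta \cite{gd} showed that the difficulty depends on the perturbations allowed. If every pixel of an occluding window may take its own value, finding a misclassified image is NP-complete. If the window has a single colour, polynomial time suffices: one lists the activation patterns of the first hidden layer and evaluates the network on each. The same method works whenever the input has fixed dimension \cite{li}. Many perturbations, such as scratches, convex occluders and printed text, lie between these two cases. Which of them can be verified? Does some well-chosen model permit a better method than listing?

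We study these questions for all perturbation models at once. First, we give a complete worst-case classification. Under a non-uniform Exponential Time Hypothesis, a model can be verified in polynomial time \emph{if and only if} its first-layer patterns can be listed in polynomial time (Theorem~\ref{th:worst}). Nothing is assumed about the model, not even computability. Second, we prove hardness for every trained one-hidden-layer network with noisy parameters, on every large set of images where its margin is low (Theorem~\ref{th:smooth}). Third, our main result shows that the obstruction is present in almost all networks (Theorem~\ref{th:main}). Consider random BNNs on $n$ pixels, of any fixed depth and of polynomial width at least $n\log^3 n$. Under the Learning With Errors (LWE) assumption, \emph{an efficiently checkable condition on the weights that holds for even a $1/n$ fraction of these networks determines the labels of at most $2^{n^{\gamma}}$ images}, for every $\gamma>0$. Under subexponential LWE the bound is quasi-polynomial. No larger set of images can therefore be certified, whatever its structure. Yet almost all of these networks are robust, at a given image, to every change of $n^{\Omega(1)}$ pixels. For one hidden layer the width condition is optimal up to a factor $n^{o(1)}$.

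The earlier lower bounds known to us choose the set of inputs to suit the reduction. Froese et al.\ \cite{froese} show that enumerating the linear regions of a ReLU network is essentially optimal over polyhedral domains. Soltanalian \cite{solt} constructs ReLU networks that stay hard to verify over a box after noise is added. Closest to our main result, Goldwasser et al.\ \cite{gkvz} plant undetectable backdoors in shallow random-feature models and observe that these obstruct certification; see also \cite{brv}. We follow their strategy of planting an adversarial input. In their work the hardness assumption dictates the distribution of the perturbation, whereas ours must lie in an arbitrary prescribed set. We also use three known ideas: random parity hashing \cite{vv}, the hardness of LWE for secrets that merely have enough entropy \cite{gkpv}, and the correlation between a periodic function and a halfspace \cite{tiegel,dkr}. The statement of the main theorem is modelled on the natural proofs barrier \cite{rr}.

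Section~2 fixes the definitions and assumptions. Section~3 treats the three problems in turn and ends with an example.

\section{Background}

\subsection{Binarized Neural Networks}
A BNN $\Psi$ with $L$ hidden layers computes
\[
h^0=x,\qquad h^l=\sign(W^lh^{l-1}+b^l)\quad(1\le l\le L),\qquad F(x)=a\cdot h^L+b,
\]
where $\sign(0)=+1$. We call $F(x)$ the \emph{score} and $\Psi(x)=\sign F(x)$ the \emph{label}. Biases are rational, first-layer weights are integers, and all other weights are $\pm1$. Edges may be absent. The network is \emph{fully binarized} if its first-layer weights are also $\pm1$.

Problem~1 concerns fully binarized networks. In Problems~2 and~3 the first-layer weights carry $O(\log n)$ random bits. Keeping this layer at higher precision is common in practice \cite{xnor}. We do not know whether those two results hold for a $\pm1$ first layer.

\subsection{Images and Perturbation Models}
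An image is a vector in $\mathbb{R}^n$. It is \emph{digital} if it lies in $\{0,\dots,R\}^n$, where $R\ge1$ is a fixed integer such as $255$.

A \emph{request} $I$ is a string encoding a rational image $x$ and any further parameters, such as a window size. A \emph{perturbation model} $\cP$ is an arbitrary map that assigns to each request a set $\cP(I)\subseteq\mathbb{R}^n$ containing $x$. The model is digital if all images in these sets are digital. Uniform and non-uniform occlusion become models once the unoccluded image is included. The \emph{patterns} of a first layer on $\cP(I)$ are the vectors $h^1(x')$ with $x'\in\cP(I)$.

\subsection{Robustness, Verifiers and Tests}\label{sec:tests}
A network is \emph{robust} on a set $P$ if its label is constant on $P$. A \emph{verifier for $P$} is a Boolean circuit that reads the parameters of a network and either certifies it or gives up. It may certify only networks that are robust on $P$. The circuit may depend on $P$ in any way.

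A \emph{test} is any Boolean circuit that reads the parameters of a network. It \emph{fixes} an image if all the networks it accepts give that image the same label. Suppose that a verifier for $P$ certifies a random network with probability at least $2/n$. Requiring in addition that one image of $P$ receive the more frequently certified label gives a test that accepts with probability at least $1/n$ and fixes all of $P$.

\subsection{Hardness Assumptions}\label{sec:assume}
We use the following non-uniform form of the Exponential Time Hypothesis \cite{ip}.

\textbf{ETH.} There is $c>0$ such that, for all large $t$, deciding satisfiability of 3-CNF formulas on $t$ variables requires circuits of size $2^{ct}$.

In Problems~2 and~3 the width $N$ is at most polynomial in $n$, and $q$ is a prime with $Nn^4\le q\le n^{O(1)}$. For a dimension $m=m(n)$ we use the following assumption.

\textbf{LWE$(m)$.} There is a distribution $\chi$ on the integers of $[-n,n]$ with the following property. If $B\in\Z_q^{N\times m}$ and $s\in\Z_q^m$ are uniform and $e\sim\chi^N$, then circuits of size $n^{O(1)}$ distinguish $(B,Bs+e)$ from uniform with advantage only $n^{-\omega(1)}$.

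The standard LWE assumption, with polynomial modulus and non-uniform adversaries, gives $\LWE(\lceil n^\gamma\rceil)$ for every fixed $0<\gamma<1$. It is supported by a quantum reduction from worst-case lattice problems \cite{regev}. Its subexponential version, with subexponential security and modulus, gives $\LWE(\lceil\log^C n\rceil)$ for a constant $C$.

\subsection{Probabilistic Tools}
An event has \emph{overwhelming} probability if it fails with probability $n^{-\omega(1)}$. We write $\odot$ for the coordinatewise product. Our circuits sample their random choices up to error $2^{-n}$, which we ignore. Besides the inequalities of Chernoff, Hoeffding, McDiarmid and Khintchine, we use three facts.

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Leftover hash lemma} \cite{hill}. If $x$ is uniform on $X\subseteq\Z_q^n$ and $C\in\Z_q^{m\times n}$ is independent and uniform, then $(C,Cx)$ is within statistical distance $\frac12\sqrt{q^m/|X|}$ of uniform.
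\item \emph{Berry--Esseen theorem.} If a sum of independent $\pm1$ variables has variance $\sigma^2$, its distribution function is within $O(1/\sigma)$ of that of the normal law with the same mean and variance.
\item \emph{Negative association} \cite{jp,dr}. Let a matrix with $N$ rows have independent columns, each a uniformly random permutation of a fixed vector. Let $e_i\in\{\pm1\}$ be a nondecreasing function of row $i$ and of its own independent random variable. Then the $e_i$ are negatively associated, and so
$\Pr[\sum_i e_i\le\E\sum_i e_i-u]\le\exp(-u^2/2N)$.
\end{enumerate}

\section{Computational Complexity Results}

\subsection{Problem 1: Arbitrary Networks under an Arbitrary Model}

\begin{definition}
For a perturbation model $\cP$, the problem $\ROB(\cP)$ asks, given a request $I$ and a fully binarized network $\Psi$, whether $\Psi$ is robust on $\cP(I)$.
\end{definition}

\subsubsection*{Listing and Verification}
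If the patterns can be listed in polynomial time, then $\ROB(\cP)$ is solved by running the later layers on each pattern. This is the algorithm of \cite{gd}.

In the other direction, an algorithm for $\ROB(\cP)$ decides whether some image of $\cP(I)$ has label $+1$: evaluate $\Psi(x)$, and if it is $-1$, ask whether $\Psi$ is robust. Call this a \emph{query}. For signs $p_1,\dots,p_j$, the score $\sum_{i\le j}p_ih^1_i-j+\frac12$ is positive exactly when the pattern begins with $p_1,\dots,p_j$. A depth-first search over prefixes therefore lists all $M$ patterns of an $N$-neuron layer with at most $2NM$ queries, each about a network with one hidden layer. It remains to show that a fast algorithm forces $M$ to be small.

\subsubsection*{Hardness Proof}
Fix a request and a first layer, of total encoding size $s$, with $N$ neurons and $M$ patterns. Let $\varphi$ be a CNF formula with $t\le\log_2M$ variables and at most $\kappa$ literals per clause, where $\kappa$ is a constant. We identify True with $+1$.

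\paragraph{Reduction Construction}
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4em]
\item \textbf{Variable Gadgets.} For each variable $v$ choose a uniform subset $S_v\subseteq\{1,\dots,N\}$ and a uniform sign $\tau_v$. A pattern $h$ represents the assignment
\[
\alpha_v(h)=\tau_v\prod_{j\in S_v}h_j .
\]

\item \textbf{Parity Gadgets.} Every function $f:\{0,\dots,K\}\to\Z$ satisfies
\begin{equation}\label{eq:gadget}
2f(u)=f(0)+f(K)+\sum_{i=1}^K\bigl(f(i)-f(i-1)\bigr)\sign\bigl(u-i+\tfrac12\bigr).
\end{equation}
A parity $\prod_{j\in S}h_j$ is a function of $u=\frac12(|S|+\sum_{j\in S}h_j)$. For this $u$, each sign in \eqref{eq:gadget} is a second-layer neuron with unit weights.

\item \textbf{Output Gadget.} Let
\[
V(h)=\sum_{\text{clauses}}\ \prod_{\text{literals }\lambda}\bigl(1-\lambda(h)\bigr),
\]
where $\lambda(h)$ is the value of the literal under $\alpha(h)$. Expanding the products writes $V$ as a signed sum of at most $2^\kappa$ parities per clause. By \eqref{eq:gadget}, $1-2V$ is the score of a network with two hidden layers. Integer coefficients are realized by repeating neurons.
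\end{enumerate}

\paragraph{Correctness of the Reduction}
We have $V(h)=0$ if $\alpha(h)$ satisfies $\varphi$, and $V(h)\ge1$ otherwise. So if $\varphi$ is unsatisfiable, no image has label $+1$.

Suppose that $\alpha^*$ satisfies $\varphi$, and let $Z$ count the patterns with $\alpha(h)=\alpha^*$. For $h\ne h'$, the assignments $\alpha(h)$ and $\alpha(h')$ are independent and uniform. Hence $\mu=\E Z=M/2^t\ge1$ and $\E Z^2\le\mu+\mu^2$. It follows that $\Pr[Z>0]\ge\mu^2/\E Z^2\ge\frac12$. One query thus decides $\varphi$ with one-sided error at most $\frac12$.

\paragraph{Digital Models}
For these one hidden layer suffices. Let $D=\lceil\log_2(R+1)\rceil$. Arrange $\cP(I)$ in a tree of depth $D$ whose nodes at depth $r$ are the residue vectors of its images modulo $2^r$. Some node $c$, at a depth $r<D$, has at least $|\cP(I)|^{1/D}$ children. For images $x'\equiv c\pmod{2^r}$ put
\[
h_j=(-1)^{(x'_j-c_j)/2^r}.
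\]
The vector $h$ takes one value for each child, and we use these values in place of the patterns.

On this residue class, a parity of $h$ is a function of $\sum_{j\in S}x'_j$. Extend it arbitrarily to a $\pm1$-valued function on $\{0,\dots,Rn\}$. Then \eqref{eq:gadget} computes it directly from the pixels. The indicator of $x'_j\not\equiv c_j$ is computed in the same way. Add these $n$ indicators to $V$, each with a coefficient exceeding the number of parities in $V$. Every image outside the class then has label $-1$. The analysis above now applies for $t\le\frac1D\log_2|\cP(I)|$.

\paragraph{Complexity}
Suppose that $\ROB(\cP)$ is solvable in polynomial time for networks with at most two hidden layers. Take $\kappa=3$ and $t=\lfloor\log_2M\rfloor\le s$. There are $2^{O(t^3)}$ formulas, so with $O(t^3)$ repetitions some fixed choice of the random bits is correct for all of them. Hard-wiring these bits, the request and the first layer gives a circuit of size $s^{O(1)}$ for 3-SAT on $t$ variables. ETH forces $M\le s^{O(1)}$, so the depth-first search runs in polynomial time.

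For a digital model, the same argument with one hidden layer bounds $|\cP(I)|$ by a polynomial. Applied to the neurons $\sign(x'_j-i+\frac12)$, $1\le i\le R$, the search lists the images themselves. We have proved the following.

\begin{theorem}\label{th:worst}
Assume ETH. For every perturbation model $\cP$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\ROB(\cP)$ is solvable in polynomial time.
\item It is solvable in polynomial time for networks with at most two hidden layers.
\item The patterns of a given $\pm1$ first layer on $\cP(I)$ can be listed in polynomial time.
\end{enumerate}
If $\cP$ is digital, these are also equivalent to each of the following.
\begin{enumerate}[label=(\roman*),start=4]
\item $\ROB(\cP)$ is solvable in polynomial time for networks with one hidden layer.
\item The set $\cP(I)$ can be listed in polynomial time.
\end{enumerate}
\end{theorem}

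The two-layer reduction also preserves the exponent. Suppose that some algorithm runs in time $M^{1-\varepsilon}s^{O(1)}$. Given any request and first layer with $s=M^{o(1)}$ as advice, it solves $\kappa$-SAT on $t=\lfloor\log_2M\rfloor$ variables in randomized time $2^{(1-\varepsilon+o(1))t}$, for every $\kappa$.

\subsection{Problem 2: Trained Networks with Noise under an Arbitrary Model}

The networks of Problem~1 were designed to be hard. We now start from a network that we do not choose. Let $N$ and $q$ be as in Section~\ref{sec:assume}, and put
\[
\theta=2\pi/q,\qquad \Lambda=qR\lceil\sqrt n\,\rceil .
\]

\begin{definition}[Noisy Network]\label{def:noisy}
Take any BNN with one hidden layer of width $N$. Let its first-layer weights $\overline W$ and biases $\overline b$ be integers, let its output weights be $\overline a\in\{\pm1\}^N$, and let all parameters have polynomial bit length. Fix $0<\delta\le1$. Its \emph{noisy version} results from the following independent changes.
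\begin{enumerate}
\item Add a uniform integer from $(-q/2,q/2)$ to each first-layer weight.
\item Add a uniform element of $(\Z+\frac12)\cap(-\Lambda,\Lambda)$ to each first-layer bias.
\item With probability $\delta$, replace each output weight by a uniform sign.
\end{enumerate}
Let $U(x)$ be the number of neurons with $|\overline W_i\cdot x+\overline b_i|\le\Lambda/2$. A digital image $x\ne0$ has \emph{low margin} if the score of the noisy version satisfies
\[
|\E F(x)|\le\frac{\delta\,U(x)}{40R\sqrt n}-\sqrt N\log n .
\]
\end{definition}

Some condition on the margin is necessary, since a network whose output bias exceeds $N$ is visibly constant.

\subsubsection*{Hardness Proof}
Let $X$ be a set of digital images. The \emph{planted distribution} of $X$ is that of
\[
(A,\beta)=(A,\ Ax+e\bmod q).
\]
Here $x$ is uniform on $X$, the matrix $A\in\Z_q^{N\times n}$ is uniform, and the entries of $e$ are uniform integers from $[-q/6,q/6]$, all independently. The next lemma is the argument of \cite{gkpv} with the parameters we need.

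\begin{lemma}[Every Large Set Hides Its Secret]\label{lem:hide}
Assume $\LWE(m)$. If $|X|\ge n^4q^m$, then circuits of polynomial size distinguish the planted distribution from uniform with advantage $O(n^{-2})$.
\end{lemma}

\begin{proof}
Let $B\in\Z_q^{N\times m}$, $C\in\Z_q^{m\times n}$, $s\in\Z_q^m$ and $u\in\Z_q^N$ be uniform. Let $E\sim\chi^{N\times n}$ and $e'\sim\chi^N$, and put $A'=BC+E$. Consider the six distributions
\[
(A,Ax+e),\quad(A',BCx+Ex+e),\quad(A',BCx+e'+e),\quad(A',Bs+e'+e),\quad(A',u),\quad(A,u).
\]
Each column of $A'$ is an LWE vector for $B$. So $A$ and $A'$ are indistinguishable, by $n$ applications of the assumption. This handles the last step. It also handles the first, because by averaging we may hard-wire one value of $x$ into the distinguisher. In particular, $X$ need not be efficiently samplable.

In the second step, $Ex$ and $e'$ differ by at most $Rn^2+n$ in each coordinate. After adding $e$, the statistical distance is $O(Nn^2/q)=O(n^{-2})$. The third step costs at most $n^{-2}$ by (T1), since distinct digital images are distinct modulo $q$. The fourth is one more application of $\LWE(m)$.
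\end{proof}

\paragraph{Reduction Construction}
The following procedure turns a pair $(A,\beta)$ into a network. It uses neither $x$ nor $X$.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4em]
\item \textbf{First Layer.} Let $W_{ij}$ be the integer congruent to $A_{ij}$ modulo $q$ with $|W_{ij}-\overline W_{ij}|<q/2$. Draw the biases $b_i$ as in Definition~\ref{def:noisy}.
\item \textbf{Hints.} Draw independent signs $y_i$ with means $\sin\theta(\beta_i+b_i)$.
\item \textbf{Output Layer.} Independently for each $i$, put $a_i=y_i$ with probability $\delta$, and $a_i=\overline a_i$ otherwise.
\end{enumerate}

\begin{lemma}[Hints]\label{lem:hints}
If $(A,\beta)$ is uniform, then $y$ is uniform and independent of $(W,b)$. If $(A,\beta)$ is planted, condition on the secret image $x\ne0$ and put $h=\sign(Wx+b)$. Then the pairs $(y_i,h_i)$ are independent, and
\[
\sum_i\E[y_ih_i]\ge\frac{U(x)}{40R\sqrt n}
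\]
for all large $n$.
\end{lemma}

\begin{proof}
The first claim holds because $\sin\theta(\beta_i+b_i)$ sums to zero over $\beta_i\in\Z_q$.

In the planted case different neurons use independent randomness. Let $z=W_i\cdot x+b_i$. The hint has conditional mean $\sin\theta(z+e_i)$, where $e_i$ is symmetric and independent of $z$, and $|\theta e_i|\le\pi/3$. Therefore
\begin{equation}\label{eq:corr}
\E[y_ih_i]=\E[\cos\theta e_i]\cdot\E[\sin\theta|z|],\qquad \E[\cos\theta e_i]\ge\tfrac12 .
\end{equation}
Condition on the integer $v=W_i\cdot x+\overline b_i$. Then $z$ is uniform on the $2\Lambda$ half-integers of $(v-\Lambda,v+\Lambda)$. If $|v|>\Lambda$, these all have the same sign and fill whole periods, so $\sin\theta|z|$ has mean zero. If $|v|\le\Lambda$, apply the identity
\[
\sum_{j=1}^{J}\sin\bigl((j-\tfrac12)\theta\bigr)=\frac{1-\cos J\theta}{2\sin(\theta/2)}
\]
with $J=\Lambda+v$ and $J=\Lambda-v$. Since $q$ divides $\Lambda$, the two cases together give
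\[
\E\bigl[\sin\theta|z|\ \big|\ v\bigr]=\frac{1-\cos\theta v}{2\Lambda\sin(\theta/2)}\cdot\mathbf 1[\,|v|\le\Lambda\,].
\]
In particular, every neuron contributes a nonnegative amount.

Now let neuron $i$ be counted by $U(x)$. The weight noise changes $v$ by a centred variable of variance at most $q^2R^2n/12\le\Lambda^2/12$. Chebyshev's inequality gives $\Pr[|v|>\Lambda]\le\frac13$. Also $v$ is uniform modulo $q$, because $x\ne0$ and $q>R$ is prime, so $\E\cos\theta v=0$. Hence
\[
\E[\sin\theta|z|]\ge\frac{1-2\cdot\frac13}{\Lambda\theta}=\frac1{6\pi R\lceil\sqrt n\,\rceil}.
\]
The claim follows from \eqref{eq:corr} and $12\pi<40$.
\end{proof}

\paragraph{Correctness of the Reduction}
Let a test of polynomial size accept the noisy network with probability at least $1/n$. Let $X$ be the set of low-margin images that it fixes with label $-1$, and suppose that $|X|\ge n^4q^m$. Run the test on the constructed network.

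If $(A,\beta)$ is uniform, this network has the distribution of Definition~\ref{def:noisy}. It is accepted with probability at least $1/n$.

If $(A,\beta)$ is planted, the first layer still has that distribution. The score at the secret image is a constant plus $N$ independent signs. By Lemma~\ref{lem:hints}, its mean is
\[
\E F(x)+\delta\sum_i\E[y_ih_i]\ge\sqrt N\log n .
\]
By Hoeffding's inequality, $x$ has label $+1$ with overwhelming probability, and then the test must reject.

\paragraph{Complexity}
The construction followed by the test is a circuit of polynomial size with advantage at least $1/n-n^{-\omega(1)}$. This contradicts Lemma~\ref{lem:hide}. Images fixed with label $+1$ are handled by using $-y_i$ in Step~3.

\begin{theorem}\label{th:smooth}
Assume $\LWE(m)$, and take any sequence of base networks as in Definition~\ref{def:noisy}. For all large $n$, a polynomial-size test that accepts the noisy version with probability at least $1/n$ fixes at most $2n^4q^m=2^{O(m\log n)}$ low-margin images.
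\end{theorem}

\subsection{Problem 3: Random Deep Networks under an Arbitrary Model}

A \emph{random BNN} has $L\ge1$ fully connected hidden layers of width $N$, where $L$ is fixed, and independent parameters. Its first layer is that of Definition~\ref{def:noisy} with $\overline W=0$ and $\overline b=0$. Every other weight is a uniform sign. Every other bias, including the output bias, is a uniform half-integer from $(-\lceil\sqrt N\,\rceil,\lceil\sqrt N\,\rceil)$. Thus each bias has the order of a typical pre-activation.

\begin{theorem}\label{th:main}
Assume $\LWE(m)$ and let $N\ge n\log^3n$. For all large $n$, a polynomial-size test that accepts a random BNN with probability at least $1/n$ fixes at most $2n^4q^m=2^{O(m\log n)}$ digital images.
\end{theorem}

\subsubsection*{Proof of Hardness}
The hints have only a weak correlation with the first layer. We must carry this correlation through the later layers, without knowing the secret image and without changing the distribution of the weights.

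Let $G$ be the part of a random BNN that follows its first hidden layer. It maps $\{\pm1\}^N$ to a label. We define its \emph{direction} $g\in\{\pm1\}^N$ by a backward pass, in the spirit of the gradient sign method \cite{fgsm}. If $G$ has no hidden layer, $g$ is its vector of output weights. If $G$ consists of a layer $(W,b)$ followed by a network $G'$ with direction $g'$, then $g=\sign(W^{\top}g')$. The direction does not depend on any input.

\begin{lemma}[Propagation of Correlation]\label{lem:prop}
Fix $e\in\{\pm1\}^N$ with $\Gamma=\sum_je_j=\omega(\sqrt N\log n)$. Then $G(g\odot e)=+1$ with overwhelming probability, uniformly in $e$.
\end{lemma}

\begin{proof}
We use induction on the number of hidden layers of $G$.

\textbf{Base Case.} Without hidden layers, the score is at least $\Gamma-\lceil\sqrt N\,\rceil>0$.

\textbf{Inductive Step.} Put $\widetilde W_{ij}=g'_iW_{ij}$ and $\widetilde b_i=g'_ib_i$. By symmetry, $(\widetilde W,\widetilde b)$ is distributed as $(W,b)$ and is independent of $G'$. Let $c_j=\sum_i\widetilde W_{ij}$, so that $g_j=\sign(c_j)$. Pre-activations are half-integers and never vanish. The layer therefore maps $g\odot e$ to $g'\odot e'$, where
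\[
e'_i=\sign\Bigl(\sum_jH_{ij}+\widetilde b_i\Bigr),\qquad H_{ij}=\widetilde W_{ij}\,g_j\,e_j .
\]
The vector $e'$ is a function of $(\widetilde W,\widetilde b)$, so it is independent of $G'$. By induction it suffices to show that $\sum_ie'_i=\Omega(\Gamma)$ with overwhelming probability.

Let $\mu=\frac1N\sum_je_j|c_j|$. The $|c_j|$ are identically distributed, with mean at least $\sqrt N/2$ by Khintchine's inequality. Changing one of the $N^2$ entries of $\widetilde W$ changes $\mu$ by at most $2/N$. By the inequalities of McDiarmid and Hoeffding, with overwhelming probability
\begin{equation}\label{eq:columns}
\mu\ge\frac{\Gamma}{2\sqrt N}-\log n\ge\frac{\Gamma}{4\sqrt N},\qquad \max_j|c_j|\le\sqrt N\log n .
\end{equation}
Condition on values $c_1,\dots,c_N$ that satisfy \eqref{eq:columns}. The columns of $H$ are now independent, and column $j$ is a uniformly random arrangement of signs with sum $e_j|c_j|$. The entries in any one row are thus independent, with means $e_j|c_j|/N=o(1)$. The row sum has mean $\mu$ and variance $\sigma^2\in[N/2,N]$. By (T2),
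\[
\E e'_i=\psi(\mu)+O(N^{-1/2}),\qquad \psi(u)=\E\sign(u+\sigma\xi+\widetilde b_i),
\]
where $\xi$ is an independent standard normal variable.

The function $\psi$ is odd and increasing. The density of $\sigma\xi+\widetilde b_i$ is $\Omega(N^{-1/2})$ on $[-\sqrt N,\sqrt N]$, so $\psi'=\Omega(N^{-1/2})$ there. Since $\Gamma\le N$, we obtain
\[
\psi(\mu)\ge\psi\Bigl(\frac{\Gamma}{4\sqrt N}\Bigr)=\Omega(\Gamma/N).
\]
Finally, (T3) applies to the $e'_i$ under our conditioning. With overwhelming probability,
\[
\sum_ie'_i\ge\Omega(\Gamma)-O(\sqrt N)-\sqrt N\log n=\Omega(\Gamma).\qedhere
\]
\end{proof}

\paragraph{The Reduction}
Given $(A,\beta)$, construct a network as follows.
\begin{enumerate}
\item \textbf{First Layer and Hints:} Perform Steps~1 and~2 of Problem~2 with $\overline W=0$ and $\overline b=0$.
\item \textbf{Later Layers:} Draw $G$ independently and compute its direction $g$.
\item \textbf{Sign Changes:} Multiply every weight leaving first-layer neuron $j$ by $g_jy_j$.
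\end{enumerate}

Let $X$ be the set of nonzero images that the test fixes with label $-1$, and suppose that $|X|\ge n^4q^m$.

If $(A,\beta)$ is uniform, then $g\odot y$ is uniform and independent of the first layer and of $G$, by Lemma~\ref{lem:hints}. The result is a random BNN, and the test accepts it with probability at least $1/n$.

Let $(A,\beta)$ be planted with secret $x\in X$, and let $h$ be the first-layer pattern of $x$. The constructed network gives $x$ the label $G(g\odot y\odot h)$, and $y\odot h$ is independent of $G$. Here $U(x)=N$. By Lemma~\ref{lem:hints} and Hoeffding's inequality, with overwhelming probability
\[
\sum_jy_jh_j\ge\frac{N}{40R\sqrt n}-\sqrt N\log n=\Omega\bigl(\sqrt N\log^{3/2}n\bigr).
\]
By Lemma~\ref{lem:prop}, $x$ has label $+1$ with overwhelming probability, and then the test rejects. This contradicts Lemma~\ref{lem:hide}, so $|X|<n^4q^m$.

Negating the output weights and the output bias preserves the distribution of a random BNN and reverses every label. The same bound therefore holds for label $+1$. Adding the two bounds and allowing for the zero image proves Theorem~\ref{th:main}.

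\paragraph{Complexity Analysis}
The reduction has polynomial size, and Lemma~\ref{lem:hide} uses the assumption $2n+1$ times. So the underlying statement is unconditional and applies to tests of any size $S$. If such a test accepts with probability at least $1/n$ and fixes more than $2n^4q^m$ images, then a circuit of size $S+n^{O(1)}$ breaks LWE in dimension $m$ with advantage $\Omega(n^{-2})$.

\subsubsection*{Consequences for Robustness Verification}
The theorem would say little if random networks were never robust. The next lemma shows that they are. Results of this kind for other random networks appear in \cite{dkl}.

\begin{lemma}[Random BNNs Are Robust]\label{lem:robust}
Let $N\ge n$ and $k=\lfloor n^\alpha\rfloor$, where $0<\alpha<1/(2^L+1)$. For a digital image $x$, let $B_k(x)$ be the set of digital images that differ from $x$ in at most $k$ pixels. A random BNN is robust on $B_k(x)$ with probability $1-o(1)$.
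\end{lemma}

\begin{proof}
We have $\log|B_k(x)|=O(k\log n)$. If a bias is uniform on $2J$ consecutive half-integers, it gives two integer sums $v,v'$ different signs with probability at most $|v-v'|/2J$.

Fix $x'\in B_k(x)$. In the first layer $\E|v-v'|\le qR\sqrt k$, so each neuron changes independently with probability at most $p_1=\sqrt{k/n}$. Since $p_1N=\omega(k\log n)$, Chernoff's bound and a union bound show that, with probability $1-o(1)$, every $x'$ changes at most $6p_1N$ neurons.

Now condition on the first $l$ layers, and suppose that every $x'$ changes at most $6p_lN$ neurons of layer $l$. In the next layer $\E|v-v'|\le2\sqrt{6p_lN}$, so the same argument applies with $p_{l+1}=\sqrt{6p_l}\ge p_1$. This gives $p_L=O((k/n)^{2^{-L}})$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $x'$ changes the score by $O(\sqrt{p_LNk\log n})$. This is $o(\sqrt N)$ by the choice of $\alpha$. Because of the output bias, $|F(x)|$ is that small with probability $o(1)$.
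\end{proof}

\begin{corollary}\label{cor:gap}
Let $N\ge n\log^3n$, let $k$ be as in Lemma~\ref{lem:robust}, and let $P\subseteq B_k(x)$ be an arbitrary set. A random BNN is robust on $P$ with probability $1-o(1)$, and listing $P$ certifies this with a circuit of size $|P|\,n^{O(1)}$. Under standard LWE, if $|P|\ge2^{n^\gamma}$ for some fixed $\gamma>0$, then every polynomial-size verifier for $P$ certifies with probability less than $2/n$, for all large $n$. Under subexponential LWE the same holds once $|P|\ge2^{\log^{C}n}$, for a suitable constant $C$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:robust}, Section~\ref{sec:tests} and Theorem~\ref{th:main}, with $m=\lceil n^{\gamma/2}\rceil$ or with $m$ polylogarithmic.
\end{proof}

A verifier for a set of real images is also a verifier for its digital members, so the lower bound applies to non-uniform occlusion as well.

For $L=1$ the width condition cannot be relaxed to $N\le n^{1-\varepsilon}$. Put $k=\lfloor n^{\varepsilon/3}\rfloor$, and let $Z$ count the neurons whose pre-activation at $x$ has absolute value at most $kRq$. Only these can change on $B_k(x)$, so $|F(x)|>2Z$ certifies robustness. We have $\E Z\le Nk/\sqrt n$. By the randomness of the output bias, the check fails with probability at most $2\,\E Z/\sqrt N\le2n^{-\varepsilon/6}$. At this width, then, a set of at least $2^k$ images can be certified.

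\subsection{Example: Uniform Occlusion with Other Shapes}

Take a $\sqrt n\times\sqrt n$ digital image with no black pixel, and occlude it in black. Different masks then give different images, so the results above reduce the complexity of verification to counting masks.

A \emph{scratch} is a path of $k\le\sqrt n$ pixels that starts at the top-left corner and moves right or down. A \emph{convex mask} is the set of pixels covered by a convex region inside a $w\times w$ window. The points $(i,i^2)$ with $0\le i<\lfloor\sqrt w\rfloor$ are in convex position, so the convex hulls of their subsets give distinct masks.

\begin{center}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Shape} & \textbf{Number of masks} & \textbf{Polynomial time (under ETH)}\\
\hline
One rectangle & at most $n^2$ & always\\
\hline
$j\le\sqrt n$ rectangles & between $\binom nj$ and $n^{2j}$ & if and only if $j=O(1)$\\
\hline
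Scratch of length $k$ & $2^{k-1}$ & if and only if $k=O(\log n)$\\
\hline
Convex mask & at least $2^{\lfloor\sqrt w\rfloor}$ & only if $w=O(\log^2n)$\\
\hline
\end{tabular}
\end{center}

The last column follows from Theorem~\ref{th:worst} and holds already for fully binarized networks with one hidden layer.

For typical networks, take $L=2$, $N=\lceil n^{1.1}\rceil$, $k=\lfloor n^{0.19}\rfloor$ and $w=\lfloor\sqrt k\rfloor$. By Corollary~\ref{cor:gap}, almost every network is robust to all black rectangles of area at most $k$, to all scratches and to all convex masks. Listing certifies the rectangles in polynomial time. Under standard LWE, every efficient verifier for the scratches or for the convex masks gives up on all but a $2/n$ fraction of networks.

\end{document}
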